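# Exact State Compression of Low-Rank Markov Processes via Nested Polygons

Claude

*Autonomous unpublished manuscript*

**Abstract**

A transition matrix of small rank is commonly taken to mean that a Markov process has few effective states. We ask whether its eigenvalues bear this out. We show that every eigenvalue of a stochastic matrix of rank $r$, of any size, is an eigenvalue of a chain with $7r+1$ states. On the other hand, $(1+c)r$ states do not always suffice, for some constant $c>0$. At all but a small fraction of frequencies, the largest possible modulus agrees with Karpelevich's bound for $r$ states, up to an error exponentially small in $r$. The bound $7r+1$ comes from a soft aggregation that reproduces the conditional expectations of any two given features exactly.

## 1 Introduction

Large stochastic systems are usually studied through small models. Zhang and Wang [18] proposed the rank of the transition matrix $\mathbf P$ as the size of such a model for a Markov process, and showed how to estimate a low-rank $\mathbf P$ from one trajectory. Their motivating picture is a factorization $\mathbf P\approx\mathbf U\tilde{\mathbf P}\mathbf V^\top$, in which a small matrix $\tilde{\mathbf P}$ carries the dynamics. A matrix of rank $r$ always has such a factorization with an $r$-by-$r$ core. However, the factors may have negative entries, so the core need not describe a Markov chain.

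This matters because small chains have restricted dynamics. An eigenvalue $\rho e^{\mathrm i\theta}$ describes a mode that turns by the angle $\theta$ and shrinks by the factor $\rho$ at every step. A chain with few states cannot sustain a slow oscillation with little damping. Can a large chain of small rank do so? Is each of its modes also a mode of a small chain? How many states does that chain need? We answer these questions up to a constant factor at every frequency, and up to an exponentially small error at most frequencies.

### 1.1 Motivating Examples

- *Choice of Rank.* Traffic and other circulating systems have slowly decaying oscillations. Before fitting a low-rank model, one would like to know what rank a given oscillation requires.

- *Policy Evaluation.* Soft aggregation [13] routes every transition through one of a few meta-states. If only two value functions matter, such as a reward and a cost, one may ask for an aggregation that preserves both exactly.

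- *Stochastic Clocks.* The number of states of a chain limits how concentrated its hitting times can be [2]. It is natural to ask whether the rank imposes a similar limit.

### 1.2 Related Work

Kolmogorov asked for the set $\Theta_n$ of eigenvalues of $n$-state chains. Dmitriev and Dynkin [5] translated this into a problem about invariant polygons, and Karpelevich [10] solved it. Later formulations and proofs are given in [9, 11, 16]. All of these results are stated in terms of the number of states. Chains of finite rank are also classical (e.g. [8]), and sharp bounds on the entries of stochastic matrices of bounded rank were recently obtained in [12]. To our knowledge, no theorem of Karpelevich type was known with the rank in place of the number of states.

The two obvious approaches fail. First, an exact soft aggregation of $\mathbf P$ needs as many meta-states as its nonnegative rank (see [6]), and this is unbounded already at rank three [3]. Second, a matrix of rank $r$ has at most $r$ nonzero eigenvalues, but this count alone excludes no point of the open unit disc. Indeed, for nonreal $\lambda$ and $|\lambda|<a<1$, the list $(1,a,\lambda,\bar\lambda)$ has positive power sums. By the Boyle–Handelman theorem [4], it is the whole nonzero spectrum of a stochastic matrix.

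Several of our tools are borrowed. Nested polygons are standard in the study of nonnegative rank [7]. The principle that a positive operator of small rank must blur its input appears in approximation theory [17]. The tiling of the circle in Section 5.4 is the one behind the three-distance theorem [14]. The null vectors in Section 5.3 are modeled on the domain-wall modes of Su, Schrieffer and Heeger [15].

### 1.3 Scope of This Paper

We assume nothing about the number of states, the stationary distribution or the mixing time. For chains of rank at most $r$ we prove the following.

1. The conditional expectations of any two features are reproduced exactly by a soft aggregation with $7r+1$ meta-states. Consequently, every eigenvalue belongs to $\Theta_{7r+1}$.

2. The factor $7$ cannot be replaced by $1+o(1)$.

3. At most frequencies, rank $r$ has at most an exponentially small advantage over $r$ states.

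4. The inclusion in $\Theta_{7r+1}$ extends to continuous state spaces.

**Outline** Section 2 gives the compression method and the upper and lower bounds. Section 3 treats typical frequencies, and Section 4 treats continuous states. The proofs are in Section 5 and use three lemmas proved in Section 6.

**Notation and Preliminaries** A stochastic matrix is a nonnegative matrix, possibly rectangular, with unit row sums. We identify $\mathbb C$ with $\mathbb R^2$, and affine functions on it are real-valued. A polygon is the convex hull of finitely many points. For $z\in\mathbb C^p$, $\operatorname{conv}(z)$ is the convex hull of its entries. We write $x_+=\max\{x,0\}$.

Let $\Lambda_r$ be the set of eigenvalues of all square stochastic matrices of rank at most $r$. Clearly $\Theta_r\subseteq\Lambda_r$ and $\Theta_n\subseteq\Theta_{n+1}$. Define
$$R_n(\theta)=\max\{\rho\ge0:\rho e^{\mathrm i\theta}\in\Theta_n\},\qquad R^*_r(\theta)=\sup\{\rho\ge0:\rho e^{\mathrm i\theta}\in\Lambda_r\}$$
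for $n,r\ge2$. We use three known facts.

- *Invariant polygons [5].* If $\Pi\ne\{0\}$ is the convex hull of $n$ points and $\lambda\Pi\subseteq\Pi$, then $\lambda\in\Theta_n$. To see this, write $\lambda$ times each point as a convex combination of the points.

- *The Dmitriev–Dynkin inequality [5].* For $n\ge2$, every $\lambda\in\Theta_n$ satisfies
$$|\operatorname{Im}\lambda|\le\cot(\pi/n)\,(1-\operatorname{Re}\lambda).\tag{1}$$

- *Karpelevich's theorem [10, 11, 16].* Let $n\ge4$. Suppose $\theta/2\pi$ lies strictly between two consecutive Farey fractions of order $n$, labeled $a/q$ and $a'/s$ so that $q<s$. Put $m=\lfloor n/q\rfloor$, $u=|q\theta-2\pi a|$ and $v=|s\theta-2\pi a'|/m$. Then $R_n(\theta)$ is the unique root in $(0,1)$ of
$$\rho^{s/m}\sin u+\rho^q\sin v=\sin(u+v).\tag{2}$$
In particular, $R_n(\theta)$ depends on $n$ only through the two fractions and $\lfloor n/q\rfloor$.

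## 2 Exact Compression of Discrete-State Markov Chains

### 2.1 A Polygon Method for Two Features

Encode two real features as one vector $z\in\mathbb C^p$. Their conditional expectations after one step are the entries of $\mathbf Pz$. Consider the following procedure.

1. Form the polygons $A=\operatorname{conv}(\mathbf Pz)$ and $B=\operatorname{conv}(z)$. Then $A\subseteq B$.

2. Find a polygon between $A$ and $B$ with the fewest vertices, for example by the algorithm of [1]. List its vertices in $v\in\mathbb C^n$.

3. Choose stochastic matrices $\mathbf U$ and $\mathbf V^\top$ with $\mathbf Pz=\mathbf Uv$ and $v=\mathbf V^\top z$.

The product $\mathbf U\mathbf V^\top$ is a soft aggregation with $n$ meta-states, and
$$\mathbf U\mathbf V^\top z=\mathbf Pz.\tag{3}$$

**Theorem 1 (Compression of Two Features).** *Suppose $\mathbf P\in\mathbb R^{p'\times p}$ is stochastic and $\operatorname{rank}(\mathbf P)\le r$. For every $z\in\mathbb C^p$, there is a polygon with at most $7r+1$ vertices between $\operatorname{conv}(\mathbf Pz)$ and $\operatorname{conv}(z)$. Hence (3) holds with $n\le7r+1$.*

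**Remark 1.** If many vertices are needed, then many disjoint caps of $B$ reach $A$. From one seventh of these caps we build a diagonally dominant matrix that factors through $\mathbf P$. The main difficulty is that the caps can have very different sizes and shapes. Lemma 3 supplies weights that make them comparable.

The first two moments of a hitting time are one useful pair of features. They give a version of the Aldous–Shepp inequality in terms of the rank.

**Corollary 1.** *Let $T$ be the hitting time of a nonempty set $D$ in an ergodic chain of rank at most $r$, started at a state outside $D$. Then*
$$\operatorname{Var}(T)+\mathbb ET\ \ge\ \frac{(\mathbb ET)^2}{7r+1}.$$

### 2.2 Order-Optimal Compression of Eigenvalues

**Theorem 2 (Upper Bound).** *For every $r\ge1$,*
$$\Theta_r\subseteq\Lambda_r\subseteq\Theta_{7r+1}.$$
*In particular, every eigenvalue $\lambda$ of a chain of rank at most $r$ satisfies*
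$$|\operatorname{Im}\lambda|\le\frac{7r+1}{\pi}\,(1-\operatorname{Re}\lambda).$$

The first inclusion can be strict. For odd $r\ge3$, consider the walk on a cycle of length $r+1$ that stays put or advances with equal probability. It has rank $r$, and its eigenvalue $(1+e^{2\pi\mathrm i/(r+1)})/2$ violates (1) for $n=r$. This example gains a single state. The next result shows that the gain can be proportional to $r$.

**Theorem 3 (Lower Bound).** *There is a constant $c>0$ such that, for all sufficiently large $r$, some ergodic chain of rank at most $r$ has an eigenvalue $\lambda$ with*
$$\operatorname{Im}\lambda>\frac{(1+c)r}{\pi}\,(1-\operatorname{Re}\lambda).$$
*Hence $\Lambda_r\not\subseteq\Theta_n$ whenever $n\le(1+c)r$.*

**Remark 2.** Theorems 2 and 3 show that the number of states needed beyond $r$ is of order $r$ in the worst case. We do not determine the best constant.

## 3 Sharp Eigenvalue Bounds at Typical Frequencies

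The eigenvalues constructed for Theorem 3 have frequency of order $1/r$. At most other frequencies the advantage of low rank all but disappears.

**Theorem 4 (Karpelevich Bound for Low-Rank Chains).** *There is a universal constant $C$ with the following property. For all $r\ge4$ and $0<\delta\le1/8$,*
$$R_r(\theta)\le R^*_r(\theta)\le R_r(\theta)+8\cdot2^{-\delta^3r}\tag{4}$$
*for every $\theta\in[0,2\pi)$ outside a set of Lebesgue measure at most $C\delta\log(1/\delta)$.*

**Remark 3.** At a typical frequency, $q$ and $s$ in (2) are of order $r$, while $u$ and $v$ are of order $1/r$. Then $1-R_r(\theta)$ is of order $r^{-3}$, so the error in (4) is negligible compared with the damping itself. For example, $\delta=r^{-1/4}$ gives the error $8\cdot2^{-r^{1/4}}$ outside a set of measure $O(r^{-1/4}\log r)$. We do not know whether the error term can be removed.

Theorem 4 rests on the following compression result. It needs almost no extra states when the frequency lies between adjacent fractions whose denominators are large, but small compared with $r$.

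**Proposition 1.** *Let $\lambda=\rho e^{2\pi\mathrm i\alpha}\in\Lambda_r$, where $a/q<\alpha<a'/s$ and $a'q-as=1$. Suppose $h=\min\{q,s\}\ge8$ and $\rho^{q+s}\ge1/2$. If $2<L<h$ and $\eta=4\cdot2^{-L}$, then $(1-\eta)\lambda\in\Theta_n$ for some*
$$n\le\frac r{1-L/h}+2(q+s)+1.$$

## 4 Continuous-State Markov Processes of Finite Rank

A Markov kernel $\mathbf P$ on a measurable space has rank at most $r$ if the measures $\mathbf P(x,\cdot)$ span a space of dimension at most $r$. This covers the finite-rank transition densities considered in [18].

**Corollary 2.** *Suppose $\mathbf P$ is a Markov kernel of rank at most $r$, and $\mathbf Pz=\lambda z$ for a nonzero bounded measurable function $z$. Then $\lambda\in\Theta_{7r+1}$.*

## 5 Proofs of Main Results

A *cap* of a polygon $B$ is its intersection with a closed half-plane. Given a polygon $A\subseteq B$ and a vertex $o$ of $B$, we call a cap *admissible* if it meets $A$ and does not contain $o$.

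### 5.1 Proof of Theorem 1

Put $A=\operatorname{conv}(\mathbf Pz)$ and $B=\operatorname{conv}(z)$. If $B$ has empty interior, then $B$ itself has at most two vertices. Otherwise fix a vertex $o$ of $B$. By Lemma 1, it suffices to show that any $m\ge2$ pairwise disjoint admissible caps satisfy $m\le7r$.

Write the caps as $B\cap\{\ell_k\le0\}$ with $\ell_k$ affine. By compactness, we may subtract a small positive constant from every $\ell_k$ while keeping the caps disjoint and admissible. Each $\ell_k$ is then negative somewhere on $A$.

Choose affine coordinates $(\xi,\psi)$ that vanish at $o$ and satisfy $\psi>0$ on $B\setminus\{o\}$. Since $\ell_k(o)>0$, we may rescale so that
$$\ell_k=1-x_k\xi-y_k\psi.$$
For $x\in\mathbb R$, define $\varphi_x=(1-x\xi)/\psi$ on $B\setminus\{o\}$. Thus $\ell_k=\psi\,(\varphi_{x_k}-y_k)$ there.

The function $\varphi_x$ tends to $+\infty$ at $o$, so it attains its minimum. Let $F(x)$ be its set of minimizers. This is the zero set in $B$ of the affine function $1-x\xi-(\min\varphi_x)\psi$, which is nonnegative on $B$. Hence $F(x)$ is a vertex or an edge of $B$. Define
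$$I_k=\{x\in\mathbb R:\ \ell_k<0\text{ on all of }F(x)\}.$$

These sets have the following properties.

- They are pairwise disjoint, because the caps are.
- We have $x_k\in I_k$, because $\min\varphi_{x_k}<y_k$.
- They are open, because $B$ has finitely many vertices and so $F(x')\subseteq F(x)$ for $x'$ near $x$.

They are also intervals. Let $x\in I_k$ and $x'=(1-t)x_k+tx$ with $0\le t<1$. Take $b\in F(x)$ and $b'\in F(x')$. We have
$$\varphi_{x'}=(1-t)\varphi_{x_k}+t\varphi_x,\qquad\varphi_{x'}(b')\le\varphi_{x'}(b),\qquad\varphi_x(b')\ge\varphi_x(b).$$
Hence $\varphi_{x_k}(b')\le\varphi_{x_k}(b)<y_k$, and so $x'\in I_k$.

Apply Lemma 3 to the intervals $I_k\cap[\min_jx_j,\max_jx_j]$. It gives a set $S$ with $|S|\ge m/7$ and weights $c_k>0$. For distinct $j,k\in S$, put
$$x=\frac{c_jx_j+c_kx_k}{c_j+c_k},\qquad y=\frac{c_jy_j+c_ky_k}{c_j+c_k}.$$
Then $c_j|x-x_j|=c_k|x-x_k|$, so Lemma 3 gives $x\notin I_j\cup I_k$.

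It follows that $F(x)\cap\{\ell_j<0\}$ and $F(x)\cap\{\ell_k<0\}$ are proper subsets of $F(x)$. They are disjoint and relatively open, so they cannot cover the connected set $F(x)$. At some point of $F(x)$, therefore, the function
$$c_j\ell_j+c_k\ell_k=(c_j+c_k)\,\psi\,(\varphi_x-y)$$
is nonnegative. That point minimizes $\varphi_x$, so $c_j\ell_j+c_k\ell_k\ge0$ on all of $B$.

Lemma 2, applied to the functions $c_k\ell_k$ for $k\in S$, gives $|S|\le r$. Thus $m\le7r$. $\square$

### 5.2 Proof of Theorem 2 and Corollaries 1 and 2

For Theorem 2, let $\mathbf Pz=\lambda z$ with $z\ne0$. Since $0\in\Theta_2$, we may assume $\lambda\ne0$. Put $K=\operatorname{conv}(z)$. Theorem 1 gives a polygon $\Pi$ with at most $7r+1$ vertices such that $\lambda K\subseteq\Pi\subseteq K$. Then $\Pi\ne\{0\}$ and $\lambda\Pi\subseteq\lambda K\subseteq\Pi$, so $\lambda\in\Theta_{7r+1}$. The stated inequality follows from (1) and $\cot(\pi/n)<n/\pi$.

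For Corollary 1, let $z_i=(\mathbb E_iT,\mathbb E_iT^2)$, with $T=0$ on $D$. Conditioning on the first step gives
$$z_i=0\quad(i\in D),\qquad z_i=\Psi\big((\mathbf Pz)_i\big)\quad(i\notin D),\tag{5}$$
where $\Psi(a,b)=(a+1,\,b+2a+1)$. By (3), the same equations hold with $\mathbf P'=\mathbf U\mathbf V^\top$ in place of $\mathbf P$.

Let $\mathbf Q$ be the restriction of $\mathbf P'$ to $D^c$. The positive vector $a=(\mathbb E_iT)_{i\notin D}$ satisfies $\mathbf Qa=a-\mathbf 1$, so $\mathbf Q$ has spectral radius less than one. Hence the system (5) for $\mathbf P'$ has a unique solution, and $T$ has the same first two moments under $\mathbf P'$ as under $\mathbf P$.

Under $\mathbf P'$, each step passes through one of $n\le7r+1$ meta-states. The successive meta-states form a Markov chain, which we kill when it emits a state in $D$. Its lifetime is $T$. Give each step an independent unit exponential duration. The total duration is then the absorption time of a continuous-time chain with $n$ transient states. It has mean $\mathbb ET$ and variance $\operatorname{Var}(T)+\mathbb ET$. By [2], the variance of any such absorption time is at least $1/n$ times its squared mean.

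For Corollary 2, again assume $\lambda\ne0$, and let $K$ be the closed convex hull of the range of $z$. Fix $\varepsilon>0$. Choose a measurable $z'$ with finitely many values $b_j\in K$ and $|z-z'|\le\varepsilon$. Choose finitely many states $x_i$ such that the values $z(x_i)$ are $\varepsilon$-dense in the range of $z$.

The stochastic matrix with entries $\mathbf P(x_i,\{z'=b_j\})$ has rank at most $r$. By Theorem 1, some polygon in $K$ with at most $7r+1$ vertices contains every $(\mathbf Pz')(x_i)$. Every point of $\lambda K$ is within $2\varepsilon$ of this polygon. Let $\varepsilon\to0$ along a sequence for which the vertices converge. The limit polygon satisfies $\lambda K\subseteq\Pi\subseteq K$, and we conclude as for Theorem 2. $\square$

### 5.3 Proof of Theorem 3

We join $k$ identical cells of $M$ states in a cycle. Each cell will lose one unit of rank, while losing less than half a state in the precision of its crossing time.

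Let $t$ be a large odd integer. Put $M=2t+1$, $\gamma=t^{4/t}$ and
$$f_j=\gamma^{\min\{j-1,\,M+1-j\}},\qquad1\le j\le M+1.$$
Thus $f_1=f_{M+1}=1$ and $f_{t+1}=f_{t+2}=t^4$.

Number the states of a cell $1,\dots,M$, and let $M+1$ denote the first state of the next cell. Write $e_j$ for the corresponding unit vectors. Row $j$ of $\mathbf P$ is the probability vector proportional to
$$g_j=f_je_j+f_{j+1}e_{j+1}+1_{\{j=t+1\}}(e_1+e_{M+1}).$$
So each state stays put or advances, and the central state also has two rare shortcuts to the ends of the cell. The chain is irreducible and aperiodic.

Since $M$ is odd and $t+1$ is even,
$$\sum_{j=1}^M(-1)^jg_j=-e_1-e_{M+1}+(e_1+e_{M+1})=0.$$
Each cell gives one such relation, and different cells involve disjoint sets of rows. Hence
$$\operatorname{rank}(\mathbf P)\le k(M-1).\tag{6}$$

Next we estimate the crossing time. Give each step an independent unit exponential duration, and let $S$ be the time needed to reach $M+1$. Let $\mu$ and $\sigma^2$ be its mean and variance from state $1$.

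The holding time at state $j$ is exponential. Its mean $a_j$ equals $1+1/\gamma$ for $j\le t$, $(2t^4+2)/(t^4+2)$ for $j=t+1$, and $1+\gamma$ for $j\ge t+2$. In every case $a_j\ge1$ and $a_j=2+O(\log t/t)$.

Conditional on taking no shortcut, $S$ has mean $\mu_0=\sum_ja_j$ and variance $\sigma_0^2=\sum_ja_j^2$, both of order $t$. With $\bar a=\mu_0/M$,
$$\frac{\mu_0^2}{\sigma_0^2}=M-\frac{M\sum_j(a_j-\bar a)^2}{\sum_ja_j^2}\ge M-\sum_j(a_j-2)^2=M-O\Big(\frac{\log^2t}t\Big).$$

Each departure from the center takes a shortcut with probability $2/(t^4+2)$. The number of returns to state $1$ therefore has a geometric tail. So, conditional on taking a shortcut, the first two moments of $S$ are $O(t)$ and $O(t^2)$. This gives $\mu=\mu_0+O(t^{-3})$ and $\sigma^2=\sigma_0^2+O(t^{-2})$. We now fix $t$ so large that
$$\mu^2/\sigma^2\ge M-\tfrac12.\tag{7}$$

Finally we construct the eigenvalue. The functions $G_j(\zeta)=\mathbb E_je^{\zeta S}$ are analytic near $0$ and satisfy
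$$(1-\zeta)G_j(\zeta)=\sum_l\mathbf P_{jl}G_l(\zeta)\quad(1\le j\le M),\qquad G_{M+1}=1.$$
Moreover, $\log G_1(\zeta)=\mu\zeta+\sigma^2\zeta^2/2+O(|\zeta|^3)$. Put $\phi=2\pi/k$. For large $k$, the inverse function theorem gives a solution of $G_1(\zeta)=e^{-\mathrm i\phi}$ with
$$\zeta=-\frac{\mathrm i\phi}\mu+\frac{\sigma^2\phi^2}{2\mu^3}+O(\phi^3).$$

Assign the value $e^{\mathrm i\nu\phi}G_j(\zeta)$ to state $j$ of cell $\nu\in\mathbb Z/k\mathbb Z$. The equation for $\zeta$ makes this consistent with identifying state $M+1$ with state $1$ of the next cell. We obtain an eigenvector with eigenvalue $\lambda=1-\zeta$, and
$$\frac{\operatorname{Im}\lambda}{1-\operatorname{Re}\lambda}=\frac k\pi\cdot\frac{\mu^2}{\sigma^2}\,\big(1+O(1/k)\big).$$

Take $k=\lfloor r/(M-1)\rfloor$. By (6) the rank is at most $r$. By (7), the inequality of the theorem holds for large $r$ with $c=1/(4M)$. The last assertion follows from (1). $\square$

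### 5.4 Proof of Proposition 1

Let $\mathbf Pz=\lambda z$ with $\operatorname{rank}(\mathbf P)\le r$. Scale $z$ so that an entry of largest modulus equals $1$. The polygon $K=\operatorname{conv}(z)$ lies in the unit disc, and $\operatorname{conv}(\mathbf Pz)=\lambda K\subseteq K$.

*Step 1: a tiling of the circle.* Put $\beta=q\alpha-a$ and $\beta'=a'-s\alpha$. Both are positive and $s\beta+q\beta'=1$, so both are less than $1/8$. In $\mathbb R/\mathbb Z$, set
$$J_1=[0,\beta],\quad H_1=s,\qquad J_2=[-\beta',0],\quad H_2=q.$$

The map $k\mapsto k+q\bmod(q+s)$ is a single cycle on $\{0,\dots,q+s-1\}$. It advances $k\alpha$ by $\beta$ when $k<s$, and by $\beta'$ otherwise. These advances add up to one full turn. Hence the arcs $J_\nu+i\alpha$, for $\nu=1,2$ and $0\le i<H_\nu$, cover the circle and have disjoint interiors. Since $s\alpha\equiv-\beta'$ and $q\alpha\equiv\beta$, we also have
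$$J_\nu+H_\nu\alpha\subseteq J_1\cup J_2.\tag{8}$$

The points $\lambda^k\in K$, for $0\le k<q+s$, have moduli at least $1/2$ and angular gaps less than $\pi/4$. So $K$ contains the disc about $0$ of radius $\frac12\cos(\pi/8)>0.46$.

*Step 2: an invariant polygon.* Let $\Sigma_\nu$ be the closed sector of points with argument in $2\pi J_\nu$. Define
$$A_\nu=(1-\eta)K\cap\Sigma_\nu\ \subseteq\ B_\nu=\lambda^{-H_\nu}K\cap\Sigma_\nu.$$
Take $o=0$, and let $m_\nu$ be the largest number of pairwise disjoint admissible caps for this pair. Lemma 1 gives a set $V_\nu\subseteq B_\nu$ of at most $m_\nu$ points with $A_\nu\subseteq\operatorname{conv}(V_\nu\cup\{0\})$.

Put $\lambda'=(1-\eta)\lambda$, and let
$$\Pi=\operatorname{conv}\big(\{0\}\cup\{(\lambda')^iv:\ v\in V_\nu,\ 0\le i<H_\nu,\ \nu=1,2\}\big).$$
For $v\in V_\nu$, the point $(\lambda')^{H_\nu}v$ lies in $(1-\eta)K$. By (8) it also lies in $\Sigma_1\cup\Sigma_2$. Hence it belongs to $A_1\cup A_2\subseteq\Pi$. This shows $\lambda'\Pi\subseteq\Pi$, and so
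$$\lambda'\in\Theta_n\quad\text{with}\quad n=1+m_1H_1+m_2H_2.\tag{9}$$

*Step 3: depths of the caps.* Fix $\nu$, write $H=H_\nu$, and take $m_\nu$ disjoint admissible caps. None contains $0$, so each has the form $C=B_\nu\cap\{\ell\ge1\}$ with $\ell$ linear.

A cap that meets a boundary ray of $\Sigma_\nu$ contains the far endpoint of the corresponding edge of $B_\nu$. At most two of the caps do this, and we discard them. For each remaining cap, the convex set $\lambda^{-H}K\cap\{\ell\ge1\}$ meets $\Sigma_\nu$ but not its boundary. It therefore lies in the interior of $\Sigma_\nu$ and equals $C$.

For such a cap, define
$$d_i=\max_{\lambda^{-i}K}\ell-1,\qquad0\le i\le H.$$
This sequence is nondecreasing. Since $C$ meets $(1-\eta)K$, we have $d_0\ge(1-\eta)^{-1}-1\ge\eta$.

To bound $d_H$, note that $\ell<1$ at every point of modulus $0.46$ outside the interior of $\Sigma_\nu$. One such point makes an angle of at most $\pi/8$ with $\nabla\ell$, so $|\nabla\ell|<2.4$. As $\lambda^{-H}K$ lies in the disc of radius $2$, we get $d_H<4$.

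Consequently $d_i\ge2d_{i-1}$ for at most $\log_2(4/\eta)=L$ indices $i\in\{1,\dots,H\}$.

*Step 4: counting the rank.* For each remaining cap and each index $i$ with $d_i<2d_{i-1}$, define the affine function
$$\tilde\ell(b)=1+\frac{2\,(1-\ell(\lambda^{-i}b))}{d_i}.$$
It is at least $-1$ on $K$ and at least $1$ on $K\setminus\lambda^iC$. Its minimum over $\lambda K$ is $1-2d_{i-1}/d_i<0$.

The sets $\lambda^iC$ are pairwise disjoint as $\nu$, $C$ and $i$ vary. For a fixed pair $(\nu,i)$ this holds because the caps are disjoint. For different pairs it follows from the tiling of Step 1, rotated by $\alpha$.

Hence any two of the functions $\tilde\ell$ have a nonnegative sum on $K$. Lemma 2 gives
$$r\ge\sum_{\nu=1}^2(m_\nu-2)_+(H_\nu-L)\ge\Big(1-\frac Lh\Big)\sum_{\nu=1}^2(m_\nu-2)H_\nu.$$
Combining this with (9) proves the proposition. $\square$

### 5.5 Proof of Theorem 4

The first inequality in (4) follows from $\Theta_r\subseteq\Lambda_r$. The second is trivial if $\delta^3r\le3$, so assume $\delta^3r>3$. Put
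$$Q=\lfloor\delta r\rfloor,\qquad n=\lfloor(1+6\delta)r\rfloor<2r,\qquad\alpha=\theta/2\pi.$$

We recall some standard facts about Farey intervals of order $N$. An interval whose endpoints have denominators $q\le s$ has length $1/(qs)$, and $s>N/2$. It is first subdivided at order $q+s>N$. At most two intervals have the same pair of denominators. Also, there are at most $q$ fractions with denominator $q$ on the circle, so the intervals with smaller denominator $q$ have total length at most $4/N$.

We discard all rational $\alpha$, and all $\alpha$ that satisfy one of the following conditions.

1. The interval of order $Q$ containing $\alpha$ has smaller denominator below $\delta Q$. These $\alpha$ have measure at most $4\delta$.

2. The interval of order $r$ has smaller denominator $q\le\delta r$. These also have measure at most $4\delta$.

3. The interval of order $r$ has $q>\delta r$ and $\lfloor n/q\rfloor\ne\lfloor r/q\rfloor$. Then $r<kq\le n$ for some integer $k<2/\delta$. The number of such $q$ is at most $\sum_{k<2/\delta}(6\delta r/k+1)=O(\delta r\log(1/\delta))$. These $\alpha$ have measure $O(\delta\log(1/\delta))$.

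4. The interval of order $r$ has $q>\delta r$ and $q+s\le n$. Each $q$ allows at most $6\delta r$ values of $s$. These $\alpha$ have measure at most $\sum_{\delta r<q\le r}24\delta/q=O(\delta\log(1/\delta))$.

For every remaining $\alpha$, the Farey intervals of orders $r$ and $n$ coincide, and $\lfloor r/q\rfloor=\lfloor n/q\rfloor$. Karpelevich's theorem gives $R_n(\theta)=R_r(\theta)$.

Now let $\rho e^{\mathrm i\theta}\in\Lambda_r$ with $\rho\ge R_r(\theta)$. Circulant matrices show that $\Theta_r$ contains the convex hull of the $r$-th roots of unity. Hence $\rho\ge\cos(\pi/r)$, and $\rho^r\ge1-\pi^2/(2r)\ge1/2$.

Apply Proposition 1 to the Farey interval of order $Q$, with $L=\delta^2Q$. Its denominators have sum at most $2\delta r\le r$ and minimum $h\ge\delta Q\ge8$. Also $2<L\le\delta h$, and $\eta=4\cdot2^{-L}\le8\cdot2^{-\delta^3r}$. Since
$$\frac r{1-\delta}+4\delta r+1\le(1+6\delta)r,$$
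we obtain $(1-\eta)\rho\le R_n(\theta)=R_r(\theta)$. Thus $\rho\le R_r(\theta)+\eta$. $\square$

## 6 Technical Lemmas

Lemma 1 is the usual duality between piercing and packing intervals, stated for caps.

**Lemma 1 (Caps and Nested Polygons).** *Let $A\subseteq B$ be polygons, where $B$ has nonempty interior, and let $o$ be a vertex of $B$. Let $m$ be the largest number of pairwise disjoint admissible caps. Then there is a set $V\subseteq B$ with $|V|\le m$ and $A\subseteq\operatorname{conv}(V\cup\{o\})$.*

*Proof of Lemma 1.* Every admissible cap contains a vertex of $A$, so $m$ is finite. Identify $\partial B\setminus\{o\}$ with an open interval. Each admissible cap meets it in a nonempty compact interval.

A nonempty intersection of two half-planes is convex and unbounded. So if two caps meet, they meet on $\partial B$. Hence there are no $m+1$ pairwise disjoint intervals in our family.

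Any finite subfamily can then be pierced by at most $m$ points: choose the smallest right endpoint, delete the intervals that contain it, and repeat. By compactness of $(\partial B)^m$, one set $V$ of at most $m$ points meets every admissible cap.

If a point of $A$ lay outside $\operatorname{conv}(V\cup\{o\})$, a separating half-plane would give an admissible cap disjoint from $V$. $\square$

Lemma 2 is the only place where the upper bounds use the rank.

**Lemma 2 (Rank Certificate).** *Let $\mathbf P$ be stochastic, and let $\ell_1,\dots,\ell_m$ be affine functions. Suppose that each is negative somewhere on $\operatorname{conv}(\mathbf Pz)$, and that $\ell_j+\ell_k\ge0$ on $\operatorname{conv}(z)$ whenever $j\ne k$. Then $m\le\operatorname{rank}(\mathbf P)$.*

*Proof of Lemma 2.* Put $g_k=(-\ell_k)_+$. At each point of $\operatorname{conv}(z)$, at most one $g_k$ is positive. If $g_j>0$ and $k\ne j$, then $\ell_k\ge-\ell_j=g_j$. Hence
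$$\ell_k\ge-g_k+\sum_{j\ne k}g_j\quad\text{on }\operatorname{conv}(z).$$

Choose a row $i_k$ with $\ell_k((\mathbf Pz)_{i_k})<0$, and define $\mathbf G_{kj}=\sum_l\mathbf P_{i_kl}\,g_j(z_l)\ge0$. Averaging the last inequality over row $i_k$ gives $\mathbf G_{kk}>\sum_{j\ne k}\mathbf G_{kj}$. So $\mathbf G$ is strictly diagonally dominant and has rank $m$. It factors through $\mathbf P$, which proves the lemma. $\square$

Lemma 3 provides the weights used in Theorem 1. It makes no assumption on the relative lengths of the intervals.

**Lemma 3 (Weights for Disjoint Intervals).** *Let $I_1,\dots,I_m$ be pairwise disjoint bounded intervals of positive length, and let $x_k\in I_k$. There exist $S\subseteq\{1,\dots,m\}$ with $|S|\ge m/7$ and weights $c_k>0$ such that*
$$c_k|y-x_k|<c_j|y-x_j|\qquad\text{for all distinct }j,k\in S\text{ and all }y\in I_k.\tag{10}$$

*Proof of Lemma 3.* Select a shortest remaining interval, say of length $w$. Remove it together with all remaining intervals at distance less than $3w$ from it, and repeat. The removed intervals are disjoint and have length at least $w$, so at most three lie on each side of the selected one. Thus at least $m/7$ intervals are selected.

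Relabel them $I_1,\dots,I_N$ in order of selection, and let $w_k$ be the length of $I_k$. Then
$$\operatorname{dist}(I_j,I_k)\ge3w_k\qquad\text{for }j>k.$$

We choose the weights in reverse order, starting with $c_N=1$. Suppose (10) holds for all pairs of indices greater than $k$. Set
$$E(y)=\min_{j>k}c_j|y-x_j|,\qquad c_k=\frac{0.7\,E(x_k)}{w_k}.$$

First let $y\in I_k$. For $j>k$ we have $|x_k-x_j|\le|y-x_j|+w_k\le\frac43|y-x_j|$. Hence
$$c_j|y-x_j|\ge\tfrac34E(x_k)>c_kw_k\ge c_k|y-x_k|.$$

Next let $y\in I_j$ with $j>k$, and put $D=|y-x_k|\ge3w_k$. For every $l>k$,
$$|y-x_l|\le|x_k-x_l|\Big(1+\frac D{3w_k}\Big)\le|x_k-x_l|\cdot\frac{2D}{3w_k}.$$
The induction hypothesis gives $E(y)=c_j|y-x_j|$. Therefore
$$c_j|y-x_j|=E(y)\le\frac{2D}{3w_k}E(x_k)<c_kD=c_k|y-x_k|.$$
This establishes (10) for all pairs of indices at least $k$, and completes the induction. $\square$
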